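# A Short Convergence Proof for Modified Q-Learning in Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Pavel (2014) state that the estimated equilibrium of their modified Q-learning algorithm converges almost surely to a Nash equilibrium in potential games. This note gives a short, self-contained proof under two conditions that their argument uses but their statement omits: perturbations are small, and they are well separated in time. Their hypothesis on the Q-values is not needed. A 2×2 example shows that neither condition can be removed. In particular, the theorem is false when read literally, with a perturbation possible at every iteration.

## 1. INTRODUCTION

In a finite potential game, Monderer and Shapley (1996), unilateral improvements cannot cycle, which makes these games a natural setting for decentralized learning. A standard convergence proof shows that an equilibrium is reached, and then kept, with probability bounded away from zero. This scheme appears in Young (1993) for adaptive play and in Marden et al. (2009a) for joint strategy fictitious play. We use it too.

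When players observe only their own payoffs, an experiment by one player distorts what the others learn. Marden et al. (2009b) and Arslan and Yüksel (2017) limit this effect by freezing baseline strategies over long phases. Xu and Zhao (2026) prove stochastic stability of the Nash equilibrium for Q-learning in two-player Bertrand-type games. They wear down inflated Q-values and construct an equilibrium state that survives a single experiment. Both ideas have counterparts below.

Wang and Pavel (2014), cited as [WP], combine Q-learning with inertia and a perturbation function adapted from Chasparis et al. (2011). Their main result, Theorem 7, asserts almost sure convergence of the estimated equilibrium. The argument computes trajectories in closed form by induction, passes to the limit, and then claims that every change of the estimate raises the potential. Hasanbeig and Pavel (2018, Theorem 17) give an analogous statement for a variant of the algorithm. We know of no other proof.

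Read literally, Theorem 7 of [WP] is false, so no proof at that strength exists. We prove its conclusion, for the same games and update rules, after making explicit two conditions used in the original argument. That argument lets the Q-values converge before a perturbation occurs, which we formalize by placing perturbations $K$ iterations apart. It also takes the probability of an experiment to be close to zero, for which we give an explicit bound.

The simplification is to stop following the estimate, along which the potential need not increase. We follow an auxiliary target profile instead. Each round of a prescribed sequence of plays either raises the potential of the target or corrects a wrong Q-value, so counting rounds is enough.

Section 2 collects background and Section 3 describes the algorithm. The proof is in Section 4, the counterexample in Section 5, and conclusions in Section 6.

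### Notation

| Notation | Meaning |
|---|---|
| $\mathcal A_i$, $\Delta_i$ | actions and mixed strategies of player $i$ |
| $\mathbf e_{ij}$ | vertex of $\Delta_i$ for action $j$ |
| $(j,b_{-i})$ | profile $b$ with $b_i$ replaced by $j$ |
| $a(k)$ | profile played at iteration $k$ |
| $\widehat a(k)$ | estimated equilibrium at iteration $k$ |
| $\mathcal F_k$ | history before the draws of iteration $k$ |

## 2. BACKGROUND

### 2.1 Potential games

There are $N$ players, with finite action sets $\mathcal A_i$ and utilities $\mathcal U_i$ on $\mathcal A=\prod_i\mathcal A_i$. Players with a single action can be deleted, so we take $|\mathcal A_i|\ge2$. A profile $b$ is a pure Nash equilibrium if $\mathcal U_i(b)\ge\mathcal U_i(j,b_{-i})$ for all $i,j$.

**Definition 1.** The game is a *potential game* if some $P:\mathcal A\to\mathbb R$ satisfies $P(j,b_{-i})-P(b)=\mathcal U_i(j,b_{-i})-\mathcal U_i(b)$ for all $b,i,j$.

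All games below are potential games.

### 2.2 A zero–one law

We use one outside result.

**Theorem 2** (Lévy; see Williams (1991), Section 14.2). If $(\mathcal F_k)$ is a filtration and $C\in\sigma(\bigcup_k\mathcal F_k)$, then $\Pr(C\mid\mathcal F_k)\to\mathbf 1_C$ almost surely.

In particular, if $\Pr(C\mid\mathcal F_k)\ge c$ for a constant $c>0$ and infinitely many $k$, then $\Pr(C)=1$.

## 3. THE MODIFIED Q-LEARNING ALGORITHM

Player $i$ stores $x_i(k)\in\Delta_i$ and values $Q_{ij}(k)$, $j\in\mathcal A_i$. The initial state is fixed but arbitrary. Let $\widehat a_i(k)$ maximize $Q_{ij}(k)$ over $j$, with ties broken by a fixed rule. For constants $\alpha\in(0,1)$ and $\xi\in(0,1]$, put

$$x_i(k+1)=(1-\alpha)x_i(k)+\alpha\,\mathbf e_{i\widehat a_i(k)},\tag{1}$$

$$\chi_{ij}=(1-\rho_i(x_i,\xi))\,x_{ij}+\rho_i(x_i,\xi)/|\mathcal A_i|.\tag{2}$$

At every iteration, each player updates the value of the action $j=a_i(k)$ by

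$$Q_{ij}(k+1)=\chi_{ij}(k)\,Q_{ij}(k)+(1-\chi_{ij}(k))\,\mathcal U_i(a(k)),\tag{3}$$

and leaves the other values unchanged. These are equations (6)–(10) of [WP], with the step-sizes of their Assumption 4.1.

**Assumption 3.1.** Each $\rho_i(\cdot,\xi):\Delta_i\to[0,1]$ is continuous and equals $\xi$ at the vertices.

**Assumption 3.2.** $\mathcal U_i(j,b_{-i})\ne\mathcal U_i(b)$ whenever $j\neq b_i$.

**Assumption 3.3.** An integer $K\ge1$ is fixed, and its multiples are called *perturbation times*. At each perturbation time one player, chosen uniformly and independently of the past, is *active* and draws an action from $\chi_i(k)$. All other draws are made from $x_i(k)$ and are called *ordinary*. The draws are independent given the past and the active player.

Assumption 3.1 is weaker than [WP, Assumption 3.2], and Assumption 3.2 is [WP, Assumption 4.2]. Their Assumption 4.3 asks that at most one player depart from $\widehat a(k)$ once all the $x_i$ are near vertices. They propose to meet it by perturbing one player at a time, which is Assumption 3.3 with $K=1$. Ordinary draws can still miss $\widehat a(k)$, and our proof allows for this.

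Theorem 7 of [WP] also assumes the conditions of their Proposition 5, namely that $\widehat a(k)$ is played and

$$Q_{ij}(k)<\min\{Q_{i\widehat a_i(k)}(k),\ \mathcal U_i(\widehat a(k))\}\quad\text{for all } i \text{ and } j\ne\widehat a_i(k).\tag{4}$$

It concludes that $\widehat a(k)$ converges almost surely to a Nash equilibrium. We do not assume these conditions.

## 4. CONVERGENCE ANALYSIS

Assumptions 3.1–3.3 hold throughout this section. Put

$$\delta=\min_{b,\,i,\,j\ne b_i}|\mathcal U_i(j,b_{-i})-\mathcal U_i(b)|,\qquad W=\max_{i,\,a,\,b}|\mathcal U_i(a)-\mathcal U_i(b)|,\qquad \eta=\delta/3 .$$

Take an interval containing all utilities and initial Q-values, and let $D$ be its length. By (3), the Q-values never leave it. Each $\chi_{ij}$ is continuous on $\Delta_i$ and never equals 1, so all of them are bounded by some $\lambda<1$. By (1),

$$\widehat a_i(t-n)=\dots=\widehat a_i(t-1)=j\ \Longrightarrow\ x_{ij}(t)\ge1-(1-\alpha)^n.\tag{5}$$

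By continuity at the vertices, we can fix an integer $L\ge1$ such that $\lambda^LD<\eta$ and

$$x_{ij}\ge1-(1-\alpha)^L\ \Longrightarrow\ \rho_i\ge\xi/2\ \text{ and }\ 1-\chi_{ij}\le\xi.\tag{6}$$

**Definition 3.** The value $Q_{ij}$ is *accurate at* $b$ if $|Q_{ij}-\mathcal U_i(j,b_{-i})|<\eta$. A perturbation time $t\ge L$ is *settled at* $b$ if $b$ is a Nash equilibrium, every $Q_{ij}(t)$ is accurate at $b$, and $\widehat a(t-L)=\dots=\widehat a(t-1)=b$.

Two accurate values of the same player are strictly ordered like the corresponding utilities. Also, $L$ successive updates of $Q_{ij}$ with payoff $\mathcal U_i(j,b_{-i})$ make it accurate at $b$, and further such updates keep it accurate.

### 4.1 Reaching an equilibrium

**Proposition 4.** For every $\xi$ and $K$ there are constants $T$ and $p>0$ such that, for all $k$, the conditional probability given $\mathcal F_k$ of a settled time in $[k,k+T]$ is at least $p$.

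**Proof.** Start with the *target* $b=\widehat a(k)$, and prescribe the play from iteration $k+1$ on in rounds. In each round, play $b$ until the first perturbation time $t$ preceded by at least $2L$ plays of that round. At times $t-L,\dots,t$, the values $Q_{ib_i}$ are then accurate at $b$ and all other values are constant. At iteration $t$ there are three cases.

1. *$\widehat a_i(r)=j\ne b_i$ for some $i$ and some $r\in[t-L,t-1]$.* Play $(j,b_{-i})$. If $\mathcal U_i(j,b_{-i})>\mathcal U_i(b)$, make this profile the new target. Otherwise $Q_{ij}(t)$ was inaccurate, because $Q_{ij}(t)=Q_{ij}(r)\ge Q_{ib_i}(r)$.
2. *$\widehat a=b$ throughout $[t-L,t-1]$, and some $Q_{ij}(t)$ is inaccurate.* Make $i$ active and play $(j,b_{-i})$.
3. *$\widehat a=b$ throughout $[t-L,t-1]$, and all values are accurate.* They were also accurate at time $t-1$, when $\widehat a=b$. Hence $b$ is a Nash equilibrium and $t$ is settled. Stop.

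Each change of target raises $P$, so there are at most $|\mathcal A|$ targets. A round that neither stops nor changes the target updates an inaccurate $Q_{ij}$, $j\ne b_i$, with payoff $\mathcal U_i(j,b_{-i})$. While the target is $b$, this value receives no other updates, so it is selected at most $L$ times. A round takes at most $2L+K$ iterations. The procedure therefore stops by time $k+T$, where

$$T=(2L+K)\,|\mathcal A|\,\Big(1+L\sum_i|\mathcal A_i|\Big).$$

In case 2, player $i$ is active and draws $j$ with probability at least $\xi/(2N|\mathcal A_i|)$, by (5) and (6). Every other prescribed action $j$ of a player $i$ was equal to $\widehat a_i$ at an earlier time $r\ge k$. By (1) and (2), it has $x_{ij}\ge\alpha(1-\alpha)^T$ and $\chi_{ij}\ge x_{ij}/|\mathcal A_i|$. So each prescribed iteration has conditional probability at least some $c>0$ that depends neither on $k$ nor on the history. Take $p=c^T$. □

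### 4.2 Keeping an equilibrium under perturbation

**Theorem 5.** Let $0<\xi\le\delta/(3W)$ and $K>L$. Then, almost surely, there is a pure Nash equilibrium $a^*$ such that $\widehat a(k)=a^*$ for all large $k$. Consequently $x_i(k)\to\mathbf e_{ia_i^*}$ for every $i$.

**Proof.** Let $t$ be settled at $b$. We claim that $\widehat a$ remains $b$ for as long as the ordinary draws from time $t$ on agree with $b$.

During that time, an action $j\ne b_i$ is played only against $b_{-i}$. So $Q_{ij}$ stays accurate, and $Q_{ij}<\mathcal U_i(b)-2\eta$. At iteration $t$, the step-size of $Q_{ib_i}$ is at most $\xi$, by (5) and (6). Therefore

$$|Q_{ib_i}(t+1)-\mathcal U_i(b)|<\eta+\xi W\le2\eta .$$

At the next $K-1\ge L$ iterations $b$ is played, so this error does not grow, and it ends below $\eta$. Thus $\widehat a=b$ at each of these steps, and $t+K$ is again settled at $b$. The claim follows by repetition.

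By the claim and (5), the probability given $\mathcal F_t$ that no ordinary draw from time $t$ on differs from $b$ is at least

$$q=\prod_{n\ge1}\big(1-(1-\alpha)^n\big)^N,$$

which is positive because $\sum_n(1-\alpha)^n<\infty$.

Let $C$ be the event that $\widehat a$ is eventually constant at a Nash equilibrium. Apply the last bound at the first settled time $t\ge k$. With Proposition 4, this gives $\Pr(C\mid\mathcal F_k)\ge pq$ for every $k$. By Theorem 2, $\Pr(C)=1$. The statement about $x_i$ follows from (1). □

**Remark 4.1.** The product $q$ is taken from [WP], who follow Chasparis et al. (2011). The potential serves only to keep the target from cycling, so the proof also covers ordinal potential games.

The same argument gives a result for $K=1$. Call a Nash equilibrium $b$ *trial-proof* if

$$\mathcal U_i(a)>\mathcal U_i(j,b_{-i})\tag{7}$$

for all $i$, all $j\ne b_i$, and all $a$ with $a_i=b_i$ that differ from $b$ in at most one coordinate.

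**Corollary 4.1.** For every $\xi$ and $K$, almost surely $\widehat a(k)$ is a Nash equilibrium infinitely often. If all pure Nash equilibria are trial-proof, the conclusion of Theorem 5 holds for every $\xi$ and $K$.

**Proof.** By Proposition 4 and Theorem 2, there is almost surely a settled time after each $n$. This proves the first statement.

For the second, decrease $\eta$ until every gap in (7) is at least $2\eta$, and choose $L$ accordingly. Proposition 4 is unaffected. In the claim above, $Q_{ib_i}$ is averaged only with left-hand sides of (7). It therefore stays above their minimum minus $\eta$, and hence above every accurate $Q_{ij}$ with $j\ne b_i$. So the claim holds, and the rest of the proof is unchanged. □

## 5. A COUNTEREXAMPLE

Let $N=2$, $\mathcal A_1=\mathcal A_2=\{0,1\}$ and $M>1$, and put

$$\mathcal U_1(a)=a_1+Ma_2,\qquad\mathcal U_2(a)=a_2 .$$

This game has potential $a_1+a_2$ and satisfies Assumption 3.2. Action 1 is strictly dominant for both players, so $(1,1)$ is the only Nash equilibrium. Start from

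$$x_i(0)=\mathbf e_{i1},\qquad Q_1(0)=(\theta,\,M+1),\qquad Q_2(0)=(0,1),\qquad 0<\theta<M.$$

**Proposition 6.** Under Assumptions 3.1 and 3.3:

(a) For all but countably many $\theta$, condition (4) holds at every iteration of every sample path.

(b) If $M>K$ or $M\xi>2$, then $\widehat a(k)$ converges to the Nash equilibrium with probability zero.

**Proof.** (a) The vector $Q_2$ never changes, so $\widehat a_2=1$ and (4) holds for player 2. We always have $0\le Q_{1,0}\le M$ and $Q_{1,1}\le M+1$. Suppose these two values differ. If $\widehat a_1=1$, then $Q_{1,0}\le M<\mathcal U_1(1,1)$. If $\widehat a_1=0$, then $Q_{1,1}<Q_{1,0}\le M=\mathcal U_1(0,1)$. So only a tie can violate (4).

Fix the profiles $a(s)$ and $\widehat a(s)$ for $s<k$. They determine all step-sizes. Then $Q_{1,1}(k)$ does not depend on $\theta$, while $Q_{1,0}(k)$ is affine in $\theta$ with slope at least $(1-\lambda)^k>0$. Each of the countably many finite histories thus produces a tie for at most one $\theta$.

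(b) Put $\mu=\xi/2$. Since $1-(1-\mu)^K\le\min\{1,K\mu\}$, we have

$$M\mu\sum_{r\ge0}(1-\mu)^{rK}\ge M\max\{\mu,1/K\}>1.$$

Fix $n$ such that $S:=M\mu\sum_{r=0}^{n-1}(1-\mu)^{rK}>1+\lambda^nM$. Consider the following pattern, starting at a perturbation time $k$. The profile $(0,1)$ is played at $n$ successive perturbation times, $(1,0)$ at the next $n$, and $(1,1)$ at all iterations in between.

Let $E_s$ be the event that $\widehat a=(1,1)$ from time $s$ on. By (5), the step-size of $Q_{1,1}$ tends to $\mu$ uniformly on $E_s$. On $E_s$, by (3), the pattern would therefore end with

$$Q_{1,0}\ge M-\lambda^nM,\qquad Q_{1,1}\le M+1-S+o(1)\quad(k\to\infty).$$

For large $k$ this gives $Q_{1,1}<Q_{1,0}$, which contradicts $E_s$.

For large $k$, each step of the pattern has conditional probability bounded below as long as $\widehat a$ has been $(1,1)$ since time $s$, by (5) and (6). So with conditional probability at least some $c>0$, the pattern is followed until it ends or $E_s$ fails. Hence $\Pr(E_s^c\mid\mathcal F_k)\ge c$ for all large perturbation times $k$. By Theorem 2, $\Pr(E_s)=0$ for every $s$. □

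Take $K=1$ and $M=2$. Proposition 6 then contradicts the literal statement of [WP, Theorem 7] for every $\alpha$, $\xi$ and $\rho_i$, even if (4) is required at all times. Requiring $\widehat a$ to be played for a long initial stretch does not help, since this only conditions on an event of positive probability.

The step that fails in [WP] is the assertion that an unsuccessful experiment leaves the estimate in place. Such an experiment also changes the Q-values of the *other* players.

**Remark 5.1.** The failure is not caused by our implementation of [WP, Assumption 4.3]. For $K=1$, the proof needs only that each player is the sole deviator from $\widehat a$ with probability bounded below. This holds for independent draws from the $\chi_i$.

It also holds for a law that has marginals exactly $\chi_i$ and never allows two deviations. Take $\zeta\in(1/2,1)$, $\xi\le(1-\zeta)/2$ and

$$\rho_i=\xi\left(\frac{\max\{|x_i|_\infty-\zeta,\,0\}}{1-\zeta}\right)^2,$$

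which satisfies [WP, Assumption 3.2]. With $y=1-|x_1|_\infty$ we have $\xi-y\le\rho_1\le\xi$. Both coordinates of $\chi_1$ are thus at least $(1-\xi)y+(\xi-y)/2\ge\xi/2$. So player 1 deviates with probability in $[\xi/2,1-\xi/2]$, player 2 deviates with probability $\xi/2$, and the two events can be made disjoint.

**Remark 5.2.** For $K=1$, in any game, a profile $b$ that is the limit of $\widehat a$ with positive probability must satisfy (7) with $\ge$ in place of $>$. Otherwise the argument of (b) applies to the pattern that plays $(j,b_{-i})$ many times and then $a$ many times. So condition (7) on the limit is necessary, up to ties.

## 6. CONCLUSIONS

Almost sure convergence of the modified Q-learning algorithm follows from a count of rounds, a one-step error bound and Lévy's zero–one law. No ordering of the Q-values has to be assumed. The perturbations must be small and well separated: Proposition 6 shows that neither condition suffices alone, and that the bound $\xi\le\delta/(3W)$ is in general optimal up to a constant factor. Without these conditions the estimate still visits Nash equilibria infinitely often, and it converges when all pure equilibria are trial-proof.

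## REFERENCES

Arslan, G. and Yüksel, S. (2017). Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control*, 62(4), 1545–1558.

Chasparis, G.C., Shamma, J.S., and Rantzer, A. (2011). Perturbed learning automata in potential games. In *Proceedings of the IEEE Conference on Decision and Control*, 2453–2458.

Hasanbeig, M. and Pavel, L. (2018). From game-theoretic multi-agent log linear learning to reinforcement learning. arXiv:1802.02277.

Marden, J.R., Arslan, G., and Shamma, J.S. (2009a). Joint strategy fictitious play with inertia for potential games. *IEEE Transactions on Automatic Control*, 54, 208–220.

Marden, J.R., Young, H.P., Arslan, G., and Shamma, J.S. (2009b). Payoff-based dynamics for multiplayer weakly acyclic games. *SIAM Journal on Control and Optimization*, 48(1), 373–396.

Monderer, D. and Shapley, L.S. (1996). Potential games. *Games and Economic Behavior*, 14, 124–143.

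Wang, Y. and Pavel, L. (2014). A modified Q-learning algorithm for potential games. In *Proceedings of the 19th IFAC World Congress*, Cape Town.

Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.

Xu, Z. and Zhao, W. (2026). Memoryless algorithmic collusion: Sure to fail, slow to fall. arXiv:2409.01147, version of August 2026.

Young, H.P. (1993). The evolution of conventions. *Econometrica*, 61(1), 57–84.
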